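# Clique Constraints versus Semidefiniteness in Two-Label MAP Estimation: The Role of the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOCP-Q relaxation of Kumar, Kolmogorov and Torr tests a covariance matrix only on vectors with entries 0 and ±1. The semidefinite (SDP) relaxation tests it on all vectors. We ask how much of the SDP bound is recovered when the SOCP-Q constraints are imposed on every subset of the variables and for every choice of labels.

Consider a two-label pairwise random field with $m$ edges, average degree $d\ge1$, maximum degree $\Delta$ and couplings in $[-1,1]$. We show that these constraints fall short of the SDP bound by at most $24m\sqrt{\ln(\Delta+1)/d}$. In particular, the odd clique inequalities of the cut polytope asymptotically give the Goemans–Williamson guarantee on all unweighted graphs with $d/\ln(\Delta+1)\to\infty$. Large average degree alone is not enough. For independent random signs and no unary terms, the expected shortfall is $o(m)$ whenever $d/\log\log\Delta\to\infty$, but it can be $(1/5-o(1))m$ when $d\ge c\log\log\Delta$. On weighted graphs, the worst-case MAXCUT ratio of the odd clique inequalities is at most $4/5$. Finally, if integer coefficients up to $t$ are allowed, the worst-case shortfall per unit of total weight lies between $1/(4t)$ and $O(\sqrt{\log 2t}/t)$, whatever the size of the field.

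## 1 Introduction

Convex relaxations are a standard way to bound the energy of the maximum a posteriori (MAP) labelling of a random field. Kumar, Kolmogorov and Torr [14] showed that many second order cone programming (SOCP) relaxations are no stronger than the basic linear program LP-S. To obtain something stronger they proposed SOCP-Q, which places second order cone constraints on cliques.

Each clique constraint is a consequence of semidefiniteness. Their analysis compares SOCP-Q with weaker relaxations. We make the opposite comparison: *do the clique constraints, taken together, give back the semidefinite bound?* The answer depends on the degrees of the neighbourhood graph. We begin by describing the relaxations, for two labels throughout.

### 1.1 Integer Programming Formulation

Up to an additive constant, MAP estimation for a two-label pairwise field is the minimization of

$$e(x,X)=\sum_a u_ax_a+\sum_{\{a,b\}\in\mathcal E}w_{ab}X_{ab}$$

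over $x\in\{-1,1\}^n$ and $X=xx^\top$. We denote the minimum by $\mathrm{opt}$. The graph has $m=|\mathcal E|$ edges, degrees $d_a$, average degree $d=2m/n$ and maximum degree $\Delta$. The couplings $w_{ab}$ form a symmetric matrix $W$ with zero diagonal. MAXCUT is the case $u=0$, $w\ge0$, where energy $e$ corresponds to cut weight $(\sum w_{ab}-e)/2$.

We write $A\bullet B=\operatorname{tr}(A^\top B)$ and denote the $a$th unit vector by $\mathbf 1_a$. The symbol $\log$ means $\log_2$.

### 1.2 Semidefinite Programming Relaxation

The SDP relaxation minimizes $e(x,X)$ subject to $X_{aa}=1$ and $X-xx^\top\succeq0$. We denote its value by $\mathrm{sdp}$. Goemans and Williamson [11] proved that the maximum cut is at least $0.878$ times the resulting bound.

### 1.3 Clique Relaxations

With two labels, choosing a label for each variable of a clique amounts to choosing signs. The clique constraints of [14, eq. (33)] then read

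$$(z^\top x)^2\le z^\top Xz,\qquad z\in\{-1,0,1\}^n. \tag{1}$$

In this paper **SOCP-Q** means the relaxation with $X_{aa}=1$, the LP-S constraints on all pairs, the cycle inequalities, and (1) for *every* such $z$. Thus non-edges count as edges of weight zero, and all label choices are used, whereas [14] selects one label set per clique. There are exponentially many constraints, so our results concern strength rather than running time. We denote the value by $\mathrm{soc}$.

For $u=0$ and $n\ge3$ there is a classical linear counterpart. The relaxation **LP-Q**, with value $\mathrm{lp}$, imposes $X_{aa}=1$ and the *odd clique inequalities* [3, 9]:

$$z^\top Xz\ge1\quad\text{for all } z\in\{-1,0,1\}^n \text{ with support of odd size.} \tag{2}$$

If $X$ satisfies (2), then $(0,X)$ is feasible for SOCP-Q. Indeed, supports of size three give the triangle inequalities, hence the cycle inequalities and $|X_{ab}|\le1$. If $z$ has even support size $q\ge4$, summing (2) over the $q$ ways of deleting one entry gives $(q-2)z^\top Xz+q\ge q$. Therefore $\mathrm{soc}\le\mathrm{lp}\le\mathrm{opt}$. We prove positive results for SOCP-Q and negative results for LP-Q, so each applies to both.

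## 2 Comparing the Relaxations

In the terminology of [14], SOCP-Q would *dominate* the SDP if $\mathrm{soc}\ge\mathrm{sdp}$ always held. We measure its failure to do so by the *shortfall* $\mathrm{sdp}-\mathrm{soc}$.

Constraints with unrestricted integer coefficients imply semidefiniteness (see [9]), so the question is one about small coefficients. Most earlier work restricts the *support* instead. Avis and Umemoto [2], extending Poljak and Tuza [16], showed that the $k$-gonal inequalities have asymptotic integrality gap $1+1/k$ on dense random graphs and at least $1+3/k$ on sparse ones. Sherali–Adams relaxations work well on dense graphs [10] and on random graphs of polynomial degree [15], and polynomially many rounds beat the ratio $1/2$ in general [12]. On the other hand, for each $\varepsilon>0$ there is a $\gamma>0$ for which $n^\gamma$ rounds have MAXCUT ratio at most $1/2+\varepsilon$ [8].

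The passage from discrete test vectors to eigenvalues is also the subject of the converse expander mixing lemmas [5, 7]. These assume two-sided bounds and lose a logarithmic factor. Here the hypothesis is one-sided, and even a constant factor would be too much to lose.

**Our Results:** Section 3 bounds the shortfall for arbitrary unary terms and arbitrary couplings in $[-1,1]$. To our knowledge, it was not known that the odd clique inequalities approach the Goemans–Williamson guarantee even on regular graphs of large constant degree. Section 4 shows that they miss this guarantee on weighted graphs. Section 5 identifies $\log\log\Delta$ as the critical order of the average degree for random couplings. Section 6 shows that bounded integer coefficients remove the dependence on the graph, at a rate which we determine up to a factor $O(\sqrt{\log 2t})$.

## 3 SOCP-Q vs. SDP on Graphs of Large Degree

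**Notation:** For an integer $t\ge1$, call a symmetric matrix $K$ *$t$-positive* if its diagonal entries lie in $[0,1]$ and $z^\top Kz\ge0$ for all $z\in\mathbb Z^n$ with $\|z\|_\infty\le t$. If $(x,X)$ is feasible for SOCP-Q, then $K=X-xx^\top$ is 1-positive.

Our task is to bound $K\bullet\Sigma$ from below for $\Sigma\succeq0$. Randomized rounding handles a single vector.

**Lemma 1:** *If $K$ is $t$-positive and $v\in[-1,1]^n$, then*

$$v^\top Kv\ge-\frac1t\sum_a\min(|v_a|,1-|v_a|).$$

*Proof.* Round the numbers $tv_a$ independently and without bias to adjacent integers $z_a$. Then

$$0\le\mathbb E\,z^\top Kz=t^2v^\top Kv+\sum_aK_{aa}\operatorname{Var}z_a,$$

and $\operatorname{Var}z_a\le\operatorname{dist}(tv_a,\mathbb Z)\le t\min(|v_a|,1-|v_a|)$. ∎

To use this for a matrix, we need a decomposition into bounded vectors. We obtain one from the Cramér–Rao argument and the squared cosine density, which is known to minimize Fisher information on an interval [4].

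**Lemma 2:** *If $0\preceq M\preceq I$, then $M=\mathbb E\,vv^\top$ for a random vector with $\|v\|_\infty\le\pi$. Consequently every $t$-positive $K$ satisfies*

$$K\bullet M\ge-\frac\pi t\sum_a\sqrt{M_{aa}}. \tag{3}$$

*Proof.* Suppose the first claim fails. By separation from a compact convex set, some symmetric $A$ satisfies

$$A\bullet M>\max_{\|v\|_\infty\le\pi}v^\top Av\ge0.$$

Let $A_+$ be the positive part of $A$, let $V\ne\{0\}$ be its range, and let $P$ be the orthogonal projector onto $V$. Note that $A\bullet M\le\operatorname{tr}A_+$.

Put $\varphi(s)=\cos^2(s/2)$ on $[-\pi,\pi]$ and $\varphi=0$ elsewhere. Draw $v\in V$ with density $f(v)\propto\prod_a\varphi(v_a)$. The function $\kappa(s)=-(\ln\varphi)''(s)=\frac12\sec^2(s/2)$ increases with $|s|$, and $\int_{-\pi}^{\pi}\kappa\varphi=\int_{-\pi}^{\pi}\varphi$.

We claim that $\mathbb E\,\kappa(v_a)\le1$. This is clear if $v_a$ vanishes on $V$. Otherwise $v_a$ has density $\varphi g$, where $g$ is even and log-concave, because marginals of log-concave functions are log-concave [17]. Hence $g$ is non-increasing in $|s|$, and Chebyshev's integral inequality gives the claim.

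The function $f$ has compact support and a Lipschitz gradient. Let $\psi=-\nabla\ln f$, with the gradient taken in $V$. Integration by parts gives

$$\mathbb E\,v\psi^\top=P,\qquad \mathbb E\,\psi\psi^\top=P\operatorname{Diag}\big(\mathbb E\,\kappa(v_a)\big)P\preceq P.$$

For a unit vector $y\in V$, Cauchy–Schwarz now yields

$$1=\big(\mathbb E\langle y,v\rangle\langle y,\psi\rangle\big)^2\le\mathbb E\langle y,v\rangle^2.$$

Thus $\mathbb E\,v^\top Av\ge\operatorname{tr}A_+\ge A\bullet M$, a contradiction.

For (3), apply Lemma 1 to $v/\pi$ and use $\mathbb E|v_a|\le\sqrt{M_{aa}}$. ∎

Inequality (3) is wasteful when $M$ is close to the identity, and by itself it cannot give a vanishing shortfall. The next lemma, our main tool, charges nothing for a diagonal entry equal to either 0 or 1. We take a sparse random sign vector and write corrections into its zero coordinates. Riesz products keep the corrections bounded, a device familiar from Blei's work on Grothendieck's inequality [6].

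**Lemma 3:** *If $K$ is 1-positive and $P$ is an orthogonal projector, then*

$$K\bullet P\ge-5\sum_a\sqrt{P_{aa}(1-P_{aa})}.$$

*Proof.* Let $B$ be $P$ with its diagonal set to zero, so that $\|B\|\le1$. Put

$$r_a^2=\sum_bB_{ab}^2=P_{aa}(1-P_{aa})\le\tfrac14.$$

Let $\xi_1,\dots,\xi_n$ be independent and symmetric, with values in $\{0,\pm1\}$ and $\Pr(\xi_a\neq0)=\rho=1/6$. With $\mathrm i=\sqrt{-1}$, define

$$h_a=\tfrac12\operatorname{Im}\prod_{b\ne a}(1+2\mathrm iB_{ab}\xi_b),\qquad v_a=P_{aa}\xi_a+\tfrac65(1-\xi_a^2)h_a.$$

Since $|h_a|\le\frac12\exp(2r_a^2)\le\frac12\exp(\frac12)<\frac56$, we have $v\in[-1,1]^n$. As $h_a$ is independent of $\xi_a$ and $\min(P_{aa},1-P_{aa})\le r_a$, Lemma 1 gives

$$\mathbb E\,v^\top Kv\ge-\sum_a\big(\rho r_a+\mathbb E|h_a|\big). \tag{4}$$

*The covariance of $v$.* Expanding the product gives $h_a=(B\xi)_a+g_a$, where

$$g_a=\sum_{k=3,5,\dots}(-4)^{(k-1)/2}\sum_{|T|=k}\ \prod_{b\in T}B_{ab}\xi_b.$$

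Let $\zeta_a=\frac65(1-\xi_a^2)-1$. The variables $1,\xi_a,\zeta_a$ are orthogonal, $\mathbb E\zeta_a^2=1/5$, and

$$v_a=(P\xi)_a+g_a+\zeta_ah_a.$$

In the resulting product basis, the three summands use disjoint sets of basis functions. Every basis function in the third summand contains $\zeta_a$ and no other $\zeta_b$. Hence, with $H=\mathbb E\,gg^\top$,

$$\mathbb E\,vv^\top=\rho P+H+\tfrac15\operatorname{Diag}(\mathbb Eh_a^2). \tag{5}$$

*Bounding $H$.* Put $G=B^2\preceq I$, and let $G^{\circ k}$ be its $k$th entrywise power. Passing from $k$-sets to ordered $k$-tuples, and allowing repetitions, gives for every $y$

$$\sum_{|T|=k}\Big(\sum_ay_a\prod_{b\in T}B_{ab}\Big)^2\le\frac{y^\top G^{\circ k}y}{k!}.$$

By the Schur product theorem, $G^{\circ k}\preceq I\circ G^{\circ(k-1)}=\operatorname{Diag}(r_a^{2k-2})$. Therefore

$$\frac H\rho\preceq\operatorname{Diag}\Big(\sum_{k=3,5,\dots}\frac{(4\rho r_a^2)^{k-1}}{k!}\Big)\preceq\Gamma:=\operatorname{Diag}(r_a^4/10).$$

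In particular $\mathbb Eh_a^2=\rho r_a^2+H_{aa}\le1.025\,\rho r_a^2$. Applying (3) to $\Gamma-H/\rho$ gives

$$K\bullet H/\rho\le\sum_a\big(r_a^4/10+\pi r_a^2/\sqrt{10}\big)\le0.52\sum_ar_a.$$

Substituting these bounds in (4) and (5), and dividing by $\rho$, we obtain

$$-K\bullet P\le\big(1+\sqrt{6.15}+0.52+0.11\big)\sum_ar_a\le5\sum_ar_a.\qquad∎$$

We now apply Lemma 3 to all spectral projectors of a dual optimal solution of the SDP.

**Theorem 1:** *For arbitrary unary terms, couplings $|w_{ab}|\le1$ and $d\ge1$,*

$$\mathrm{sdp}-\mathrm{soc}\le24\,m\sqrt{\ln(\Delta+1)/d}.$$

*Proof.* The SDP is strictly feasible. By duality there are $y_0,\dots,y_n$ with sum $-2\,\mathrm{sdp}$ such that

$$\begin{pmatrix}y_0&u^\top\\u&\Sigma_0\end{pmatrix}\succeq0,\qquad\Sigma_0=W+\operatorname{Diag}(y_1,\dots,y_n).$$

Let $(x,X)$ be feasible for SOCP-Q and put $K=X-xx^\top$. The displayed matrix is nonnegative on the vector $(1,x)$, so

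$$2\big(e(x,X)-\mathrm{sdp}\big)\ge K\bullet\Sigma_0. \tag{6}$$

We first cap the diagonal. Let $\Sigma$ be $\Sigma_0$ with each $y_a$ replaced by $\min(y_a,\Delta^2+\Delta)+1$. Since $\|W\|\le\Delta$, the block of uncapped indices is $\succeq I$, the block of capped indices is $\succeq\Delta^2I$, and the block between them has norm at most $\Delta$. Hence $0\preceq\Sigma\preceq\Lambda I$ with $\Lambda=(\Delta+1)^2$. Also $K\bullet\Sigma_0\ge K\bullet\Sigma-n$.

Write $\Sigma=\int_0^\Lambda P_s\,ds$, where $P_s$ projects onto the eigenspaces with eigenvalue greater than $s$. Define random variables $Z_a\in[0,\Lambda]$ by $\Pr(Z_a>s)=(P_s)_{aa}$. Then

$$\mathbb EZ_a=\Sigma_{aa},\qquad\operatorname{Var}Z_a=(\Sigma^2)_{aa}-\Sigma_{aa}^2=\sum_bw_{ab}^2\le d_a.$$

Put $T_a(s)=\Pr(|Z_a-\Sigma_{aa}|\ge s)$. We have $(P_s)_{aa}(1-(P_s)_{aa})\le T_a(|s-\Sigma_{aa}|)$ and $\int_0^\infty sT_a(s)\,ds\le d_a/2$. By Cauchy–Schwarz,

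$$\int_0^\Lambda\sqrt{T_a(s)}\,ds\le1+\Big(\int_1^\Lambda sT_a(s)\,ds\int_1^\Lambda\frac{ds}s\Big)^{1/2}\le1+\sqrt{d_a\ln(\Delta+1)}.$$

Integrating Lemma 3 over $s$, on both sides of $\Sigma_{aa}$, gives

$$K\bullet\Sigma_0\ge-11n-10\sum_a\sqrt{d_a\ln(\Delta+1)}\ge-24n\sqrt{d\ln(\Delta+1)}.$$

The theorem follows from (6) and $n=2m/d$. ∎

For unweighted MAXCUT, any relaxation gives a cut bound of at least $m/2$. Combining this with Theorem 1 and [11] gives the following.

**Corollary 1:** *For an unweighted graph with $d\ge1$, the maximum cut is at least $0.878\big(1-24\sqrt{\ln(\Delta+1)/d}\big)$ times the bound given by SOCP-Q or LP-Q.*

The error term tends to zero for $d$-regular graphs as $d\to\infty$, uniformly in $n$. It also does so for arbitrary graphs with $d/\log n\to\infty$.

## 4 LP-Q vs. SDP on Layered Graphs

The dependence on $\Delta$ in Theorem 1 cannot be removed. To show this, we adapt the construction that Pyber, Rödl and Szemerédi [18] used to obtain graphs with many edges and no 3-regular subgraph. The rapidly shrinking layers and the counting argument below follow their idea. The new step is to turn such a graph into a feasible point of the clique relaxations.

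**Notation:** Fix an integer $L\ge2$ and a number $0<\eta\le1/40$ with $1/\eta$ an integer. Put

$$R=L/\eta,\qquad M=201L^2R/\eta,\qquad D_\ell=M^{(3/\eta)^\ell},\qquad N=D_{L+1},\qquad n_\ell=N/D_\ell.$$

Take disjoint layers $V_1,\dots,V_L$ with $|V_\ell|=n_\ell$. Since $n_{\ell+1}\le n_\ell/2$, there are $n\le2n_1\le N$ vertices. Each vertex of $V_\ell$ is joined to one *parent* in each layer $V_{\ell'}$ with $\ell'>\ell$, and is called a *child* of these parents.

**Lemma 4:** *The parents can be chosen so that:*

*(a) any $s\le R/\eta$ vertices span at most $(1+\eta)s$ edges;*

*(b) any subgraph on $s$ vertices in which every vertex has at most $R$ children has at most $(2+3\eta)s$ edges;*

*(c) if edges with child in $V_\ell$ get weight $w_{ab}=1/n_\ell$, then $\sum w_{ab}x_ax_b\ge-L/2-3L^{3/2}$ for all $x\in\{\pm1\}^n$.*

*Proof.* Choose all parents independently and uniformly. Given $s$, let $k$ be the largest index in $\{1,\dots,L+1\}$ with $n_k\ge\eta s/R$, or $k=0$ if there is none. Call an edge *low* if its parent lies in a layer with index less than $k$. Low edges exist only if $k\ge2$.

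In that case put $\theta=s/N\le R/(\eta D_k)$. The vertices of a fixed $s$-set make at most $sL$ choices of parents. Each choice produces a low edge inside the set with probability at most $\theta D_{k-1}$, and $\mathrm eL\theta D_{k-1}\le1$. So the probability that some $s$-set spans at least $(1+\eta)s$ low edges is at most

$$\Big[\frac{\mathrm e}\theta(\mathrm eL\theta D_{k-1})^{1+\eta}\Big]^s\le\big[\mathrm e^3L^2D_{k-1}^2\theta^\eta\big]^s\le\Big[\frac{\mathrm e^3L^2R}{\eta D_{k-1}}\Big]^s\le10^{-s}.$$

Here we used $D_k^\eta=D_{k-1}^3$ and $D_{k-1}\ge M$. With probability at least $8/9$, this happens for no $s$.

If $s\le R/\eta$, then $k=L+1$ and every edge is low, which proves (a). For (b), at most $s$ edges have their parent in layer $k$. The layers beyond $k$ contain fewer than $2\eta s/R$ vertices, so they supply the parents of at most $2\eta s$ edges.

For (c), fix $\ell$ and a labelling of $V_\ell\cup\dots\cup V_L$. There are at most $4^{n_\ell}$ such labellings. Let $\mu_j$ be the mean label in $V_j$. The edges with child in $V_\ell$ contribute $\mu_\ell\sum_{j>\ell}\mu_j$ in expectation. By Hoeffding's inequality, they fall more than $3\sqrt L$ below this with probability at most $\exp(-9n_\ell/2)$. The union bound over all labellings and all $\ell$ is less than $1/10$. Finally, $\sum_{\ell<j}\mu_\ell\mu_j\ge-L/2$. ∎

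On such a graph, every edge can be biased in whichever direction we like.

**Lemma 5:** *Take the graph of Lemma 4, any signs $s_{ab}$ on its edges and any integer $t\ge1$. There is a $t$-positive $X$ with unit diagonal that satisfies (2) and has*

$$s_{ab}X_{ab}\le-\frac{1/4-\eta}t+\eta\quad\text{on every edge.}$$

*Proof.* Let $B_{ba}=s_{ab}$ if $a$ is a parent of $b$, and $B_{ba}=0$ otherwise. With $\alpha=1/4-\eta$, put

$$X=I-\frac\alpha t(B+B^\top)+\frac1R\big(BB^\top-\operatorname{Diag}(BB^\top)\big).$$

The entries of $BB^\top/R$ are at most $L/R=\eta$ in absolute value, which gives the bound on edges.

Let $z$ be an integer vector with $\|z\|_\infty\le t$, and put $\sigma=B^\top z$. Then

$$z^\top Xz\ge(1-\eta)\|z\|_2^2+\sum_a\Big(\frac{\sigma_a^2}R-\frac{2\alpha}t|z_a||\sigma_a|\Big).$$

The $a$th summand is nonnegative unless $z_a\ne0$ and $|\sigma_a|<R$. For each such $a$, select $R$ of its children in the support of $z$, or all of them if there are fewer. The sum of $|z_b|$ over the selected children is at least $|\sigma_a|$. Let $F$ be the set of selected edges. Since $|z_a||z_b|\le t\min(|z_a|,|z_b|)$,

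$$z^\top Xz\ge(1-\eta)\|z\|_2^2-2\alpha\sum_{\{a,b\}\in F}\min(|z_a|,|z_b|). \tag{7}$$

Apply Lemma 4(b) to the restriction of $F$ to $\{a:|z_a|\ge j\}$, and sum over $j\ge1$. The sum in (7) is then at most $(2+3\eta)\|z\|_1\le(2+3\eta)\|z\|_2^2$. As $2\alpha(2+3\eta)\le1-2\eta$, we get $z^\top Xz\ge\eta\|z\|_2^2$. This proves $t$-positivity, and it proves (2) for supports of size $q\ge1/\eta$.

For $3\le q<1/\eta$, Lemma 4(a) and (7) give $z^\top Xz\ge q(1-3\eta)/2\ge1$. For $q=1$, (2) holds with equality. ∎

**Theorem 2:** *For every $\varepsilon>0$ there is a graph with nonnegative weights whose maximum cut is at most $4/5+\varepsilon$ times its LP-Q bound. Hence neither LP-Q nor SOCP-Q has the Goemans–Williamson guarantee in general.*

*Proof.* Use the weights of Lemma 4(c), whose total is $\binom L2$. The maximum cut is at most $\big(\frac12+O(L^{-1/2})\big)\binom L2$. Lemma 5, with $t=1$ and all signs positive, gives a feasible point of cut value at least $(\frac58-\eta)\binom L2$. Take $\eta$ small and $L$ large. ∎

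## 5 The Threshold for Random Couplings

We now let $u=0$ and take independent couplings of mean zero, as in a spin glass. In this setting we can locate the critical order of the average degree. We need two known facts.

First, on any graph with independent mean-zero couplings in $[-1,1]$,

$$\mathbb E\,\mathrm{sdp}\ge-5m/\sqrt d. \tag{8}$$

Indeed, Grothendieck's inequality, whose constant is less than 2 (see [1]), gives $-\mathrm{sdp}\le\max y^\top Wy'$ over $y,y'\in\{\pm1\}^n$. Each of these $4^n$ sums is subgaussian with variance proxy $4m$. Their expected maximum is therefore at most $\sqrt{8mn\ln4}\le5m/\sqrt d$.

Second, Janzer and Sudakov [13, Theorem 1.2] proved the following. For each $k$ there is a constant $C_k$ such that, for $\Delta\ge4$, every graph with maximum degree at most $\Delta$ and average degree at least $C_k\log\log\Delta$ contains a $k$-regular subgraph.

**Theorem 3:** *Let $u=0$.*

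*(i) Consider any sequence of graphs with $\Delta\ge4$ and $d/\log\log\Delta\to\infty$, with independent mean-zero couplings in $[-1,1]$. Then*

$$\mathbb E(\mathrm{sdp}-\mathrm{soc})\le\mathbb E(\mathrm{opt}-\mathrm{soc})=o(m).$$

*(ii) There are a constant $c>0$ and arbitrarily large bipartite graphs with $d\ge c\log\log n\ge c\log\log\Delta$ on which $\mathrm{soc}\le\mathrm{lp}\le-m/5$ for every choice of couplings in $\{\pm1\}$. For independent uniform signs on these graphs,*

$$\mathbb E(\mathrm{sdp}-\mathrm{soc})\ge\mathbb E(\mathrm{sdp}-\mathrm{lp})\ge(1/5-o(1))m.$$

*Proof.* (i) Fix $k\ge2$. Before looking at the couplings, remove the edges of $k$-regular subgraphs one subgraph at a time until none is left. At most $mC_k\log\log\Delta/d$ edges remain, and each contributes at least $-1$ to the objective.

A feasible point of SOCP-Q restricts to a feasible point on each removed subgraph. By Theorem 1 and (8), the expected SOCP-Q value of such a subgraph is at least $-29\sqrt{\ln(k+1)/k}$ per edge. Therefore

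$$\mathbb E\,\mathrm{soc}\ge-m\Big(29\sqrt{\frac{\ln(k+1)}k}+\frac{C_k\log\log\Delta}d\Big).$$

Since $k$ is arbitrary and $\mathrm{sdp}\le\mathrm{opt}\le0$, the claim follows.

(ii) Take $\eta=1/40$ in Section 4, and keep only the edges whose child lies in $V_1$. The resulting graph is bipartite, with $m=(L-1)n_1$ and hence $d\ge L-1$. Moreover $\log\log n\le\log\log N=O(L)$. Extend the given signs arbitrarily to the deleted edges. Lemma 5 with $t=1$ gives $\mathrm{lp}\le-(1/4-2\eta)m=-m/5$. Now use (8) and let $L\to\infty$. ∎

## 6 Weighted Clique Constraints

The examples of Section 4 exploit the fact that a vertex of large degree receives the same coefficient in (1) as each of its children. This suggests allowing a variable to occur up to $t$ times in a clique. Let **SOCP-Q$_t$** be SOCP-Q with (1) imposed for all integer $z$ with $\|z\|_\infty\le t$, and let $\mathrm{soc}_t$ be its value. Put

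$$\gamma_t=\sup\frac{\mathrm{sdp}-\mathrm{soc}_t}{\sum_a|u_a|+\sum_{\{a,b\}\in\mathcal E}|w_{ab}|},$$

where the supremum is over all nonzero two-label fields of all sizes.

**Theorem 4:** *For every integer $t\ge1$,*

$$\frac1{4t}\le\gamma_t\le\frac{152\sqrt{\log(16t)}}t.$$

*Proof. Lower bound.* Use the bipartite graph of Theorem 3(ii), now with $\eta$ arbitrary. By (8), some choice of signs has $\mathrm{sdp}\ge-5m/\sqrt{L-1}$. Lemma 5 gives $\mathrm{soc}_t\le-\big((1/4-\eta)/t-\eta\big)m$. Let $L\to\infty$ and $\eta\to0$.

*Upper bound.* Put $\varepsilon=76\sqrt{\log(16t)}/t$. We first show that every $t$-positive $K$ and every $\Sigma_0\succeq0$ satisfy

$$K\bullet\Sigma_0\ge-\varepsilon\sum_ac_a,\qquad\text{where } c_a=\sum_b|(\Sigma_0)_{ab}|. \tag{9}$$

After deleting zero rows and columns, we may assume that all $c_a>0$. Let $\Sigma=\Sigma_0+\operatorname{Diag}(c)/t$, whose absolute row sums are at most $2c_a$. For $k\in\mathbb Z$, let $P_k$ project onto the eigenspaces of $\Sigma$ with eigenvalue in $(2^{k-1},2^k]$. Put $p_{ka}=\|P_k\mathbf 1_a\|_2$ and $\phi_k=\sum_ap_{ka}$. Applying (3) to each matrix $2^{-k}\Sigma P_k$ gives

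$$K\bullet\Sigma\ge-\frac\pi t\sum_k2^k\phi_k. \tag{10}$$

For every $b$,

$$2^{k-1}p_{kb}\le\|P_k\Sigma\mathbf 1_b\|_2\le\sum_a|\Sigma_{ab}|\,p_{ka}.$$

Summing over $b$ gives $2^{k-1}\phi_k\le2\sum_ac_ap_{ka}$. The indices with $c_a\le2^{k-3}$ contribute at most $2^{k-2}\phi_k$ to the right side. Absorbing them on the left and summing over $k$, we get

$$\sum_k2^k\phi_k\le8\sum_ac_a\sum_{k:\,2^k<8c_a}p_{ka}. \tag{11}$$

Since $2^{-k}p_{ka}^2\le(\Sigma^{-1})_{aa}\le t/c_a$, the terms with $2^k\le c_a/t$ contribute less than 4 to the inner sum. There are at most $\log(16t)$ other terms. As $\sum_kp_{ka}^2=1$, they contribute at most $\sqrt{\log(16t)}$. The inner sum is thus at most $3\sqrt{\log(16t)}$. Together with (10), (11) and $K\bullet\Sigma_0\ge K\bullet\Sigma-\sum_ac_a/t$, this proves (9).

By (9), no hyperplane strictly separates the semidefinite cone from the box of symmetric matrices within $\varepsilon$ of $K$ in every entry. So the box contains some $K'\succeq0$. Raising its diagonal, we may assume that $K'_{aa}=K_{aa}+\varepsilon$.

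Now take $K=X-xx^\top$, where $(x,X)$ is feasible for SOCP-Q$_t$. The pair

$$\Big(\frac{x}{1+\varepsilon},\ \frac{K'+xx^\top}{1+\varepsilon}\Big)$$

is feasible for the SDP and differs from $(x,X)$ by at most $2\varepsilon$ in every entry. Hence $\gamma_t\le2\varepsilon$. ∎

As in Corollary 1, SOCP-Q$_t$ therefore has MAXCUT ratio at least $0.878(1-\gamma_t)$ on every graph with nonnegative weights.

## 7 Discussion

For two labels and bounded couplings, the full family of clique constraints recovers the SDP bound up to $o(m)$ once the average degree is much larger than $\log\Delta$. No expansion or randomness is needed. When the degrees range over many scales, a constant fraction of $m$ can be lost even though the average degree is unbounded. For random couplings, the critical order $\log\log\Delta$ is the one at which regular subgraphs become unavoidable.

Three questions remain open. For worst-case couplings, our results place the critical average degree only between $\log\log\Delta$ and $\log\Delta$. We do not know whether the factor $\sqrt{\log(16t)}$ in Theorem 4 is necessary. Finally, with three or more labels a change of label is no longer a change of sign, so our proofs do not apply to the constraints of [14] as they stand.
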